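# Distributed Detection with a $K$-bit Decision History: The Optimal Exponent of Stationary Fusion Under the Neyman–Pearson Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives sensor messages at every stage, announces a binary decision, and remembers only its last $K$ decisions. Given the hypothesis, the message vectors are i.i.d. over time and have full support on a finite alphabet. The fusion rule is stationary and may randomize, and the false alarm probability must be at most $\alpha$ at every stage. The best limiting miss probability is known for $K=1$. We prove that for fixed $\alpha\in(0,1)$ and growing $K$ it is
$$\exp\big\{-2^{K-1}\max(A,B)\,(1+O(1/K))\big\},$$
where $e^{A}$ and $e^{-B}$ are the largest and smallest likelihood ratios of one stage. An explicit rule approaches this exponent with $O(n+K)$ operations and one biased coin toss per stage, for $n$ binary sensors. The converse rests on a refinement of the Hellman–Cover bound: if a vanishing fraction of the memory states meets every cycle of the transition graph, then a state is asymptotically worth at most $\max(A,B)$ in the exponent, instead of $A+B$. The rule with the optimal exponent converges very slowly. A second rule reaches a miss probability $\beta\le\exp(-2^{K-O(\sqrt K)})$ within $O(K\log(1/\beta))$ stages.

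**Index Terms.** Distributed detection; Finite memory; Neyman–Pearson; Social learning; de Bruijn sequences

## I. Introduction

A fusion center (FC) that must issue a decision at every stage can use its earlier decisions as a record of earlier data. Zeng, Ren and Wu [1] studied an FC that keeps only its latest decision, under a false alarm constraint at each stage. They showed that a simple stationary rule has the same limiting detection probability as a Neyman–Pearson (N-P) test recomputed at every stage. They proposed memories of several bits as the next problem.

We study the case in which these bits hold the last $K$ decisions and the rule is stationary. The same model describes a line of agents who each receive a private signal, see the actions of their $K$ predecessors, and do not know their own position.

Such a memory is restricted in two ways. Its content shifts at every stage, so nothing but a constant word can be kept unchanged. Also, every stored bit was announced as a decision, so almost all stored bits must be correct. One might therefore expect $K$ decisions to be worth about $K$ stages of data. We show that they are worth a number of stages of order $2^K$, and we find the exact leading term of the error exponent.

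### A. Related literature

Let $e^A$ and $e^{-B}$ be the extreme likelihood ratios of one observation. Hellman and Cover [2] proved that the best limiting log odds ratio of a stationary randomized machine with $m$ states is $(m-1)(A+B)$. Their machine is a counter that waits in place and moves one step up or down, which a decision history cannot do. Deterministic and adversarial versions are treated in [3], [4], and [5] is a survey. For our model, [2] gives the upper bound $(2^K-1)(A+B)$. We show that this is asymptotically too large by a factor between two and four.

Fusion with one stored decision was studied in [6] under the Bayesian criterion and in [1] under the N-P criterion. Drakopoulos, Ozdaglar and Tsitsiklis [7], building on Cover [8], allowed the rule to change with time. They showed that $K=2$ then suffices for the error to vanish. Their rule needs an unbounded clock and does not apply to stationary fusion.

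Memory of the last $r$ rounds goes back to Robbins's two-armed bandit problem [9], where both actions and outcomes are stored. Smith and Pyke [10] used past actions to record the progress of a long test, and Samuels [11] improved their rules by randomizing. Geiger, Eloy and Wyart [12] obtained an error exponentially small in $2^r$ for that model, assuming a conjecture on Gray codes of necklaces and without a matching converse. De Bruijn sequences also serve as counters in repeated games with bounded recall [13].

The idea of writing a counter into one's own actions is thus not new. To our knowledge, the optimal exponent for a decision history has not been determined before, and the converse method below is new.

### B. Main results

All results concern randomized stationary rules and observations that are i.i.d. with full support on a finite alphabet. Let $E(K,\alpha)$ be the best limiting log odds ratio, defined in (2).

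(i) We refine the Hellman–Cover bound for an arbitrary finite memory in terms of the number of states needed to meet all cycles (Theorem 1). We deduce that $E(K,\alpha)\le 2^{K-1}\max(A,B)(1+O(1/K))$ (Theorem 2).

(ii) We give a low-complexity rule showing that $E(K,\alpha)\ge 2^{K-1}\max(A,B)+\min(A,B)$ for every $K$ (Theorem 3). Our bounds coincide for $K=1$, where they give the formula of [1], and agree to first order as $K\to\infty$ (Corollary 1).

(iii) For large $K$ we give a second rule with a smaller exponent, $2^{K-O(\sqrt K)}$. Its delay is within a factor $O(K)$ of the delay needed for the same guarantee with unlimited memory (Theorem 4).

Section II states the problem and Section III collects standard facts. Section IV contains the converse and Section V the algorithms. Section VI gives a numerical example, and Section VII concludes.

## II. Problem Formulation

### A. System Architecture

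At stage $k$ the sensors send a message vector $X_k$, taking values in a finite set $\mathcal X$.

**Assumption 1.** The true hypothesis $H_h$, $h\in\{0,1\}$, is fixed. Under $H_h$, the $X_k$ are i.i.d. with law $P_h$. Both laws are positive on $\mathcal X$, and $P_0\ne P_1$.

Let $x_+$ maximize and $x_-$ minimize $P_1(x)/P_0(x)$. With natural logarithms, put
$$A=\log\frac{P_1(x_+)}{P_0(x_+)},\quad B=\log\frac{P_0(x_-)}{P_1(x_-)},\quad M=\max(A,B),\quad \mu=\min(A,B).$$
The sensors may be dependent within a stage. In [1] there are $n$ independent binary sensors, with detection probabilities $p_i$ and false alarm probabilities $q_i<p_i$. Then $x_+$ and $x_-$ are the two unanimous vectors, and
$$A=\sum_{i=1}^n\log\frac{p_i}{q_i},\qquad B=\sum_{i=1}^n\log\frac{1-q_i}{1-p_i}.$$

The decision at stage $k$ is $u_k\in\{0,1\}$. The memory holds the *window* $W_k=u_{k-K+1}\cdots u_k$. A *rule* consists of a law for $W_0$, the same under both hypotheses, and a function $\phi:\{0,1\}^K\times\mathcal X\to[0,1]$. Using fresh randomness, the FC sets $u_k=1$ with probability $\phi(W_{k-1},X_k)$.

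### B. Problem of Interest

Let $P_D(k)$ and $P_F(k)$ be the probabilities of $u_k=1$ under $H_1$ and $H_0$. For $\alpha\in(0,1)$, call a rule *admissible* if $P_F(k)\le\alpha$ for all $k\ge1$. We seek
$$p^*=\sup_{\text{admissible rules}}\ \liminf_{k\to\infty}P_D(k),\tag{1}$$
or equivalently
$$E(K,\alpha)=\log\frac{p^*(1-\alpha)}{\alpha(1-p^*)}.\tag{2}$$
In this notation, the one-bit rule of [1] attains the value $A+B$.

## III. Preliminaries: Extremal Signals and de Bruijn Graphs

The first fact is a standard instance of Blackwell's comparison of experiments [14]. Define two laws on $\{+,-\}$ by
$$Q_0(+)=\frac{1-e^{-B}}{e^A-e^{-B}},\qquad Q_1(+)=e^AQ_0(+).$$
Then $Q_1(-)=e^{-B}Q_0(-)$.

**Lemma 1.** There is a channel from $\{+,-\}$ to $\mathcal X$ that maps $Q_0$ to $P_0$ and $Q_1$ to $P_1$.

*Proof.* On input $+$, draw from $(P_1-e^{-B}P_0)/(1-e^{-B})$. On input $-$, draw from $(e^AP_0-P_1)/(e^A-1)$. Both are probability laws, and substitution verifies the claim. ∎

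The *de Bruijn graph* has vertex set $\{0,1\}^K$ and edges $bz\to zb'$, for $b,b'\in\{0,1\}$ and $z\in\{0,1\}^{K-1}$.

The *prefer-zero list* starts with the window $1^K$. After $bz$ it places $z0$ if that window has not been listed, and otherwise $z1$. It stops when both have been listed. Let $\sigma(w)$ be the bit appended to $w$, and set $\sigma=1$ at the last window.

**Lemma 2 (known results).**

1. The prefer-zero list contains every window exactly once and ends with $01^{K-1}$ [15].
2. The bit $\sigma(w)$ can be computed from $w$ in $O(K)$ time [16], [17].
3. Some set of $Z_K=\frac1K\sum_{d\mid K}\varphi(d)2^{K/d}$ windows meets every directed cycle of the de Bruijn graph, including its loops [18].

Here $\varphi$ is Euler's function, so $Z_K\le 2^K/K+2^{K/2}$.

## IV. The Performance Limit of Stationary Fusion

We begin with an inequality for any finite memory. Let $T_0,T_1$ be irreducible transition matrices on a finite set, with
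$$e^{-B}T_0(v,v')\le T_1(v,v')\le e^{A}T_0(v,v')\quad\text{for all }v,v'.\tag{3}$$
The two matrices have the same transition graph. Call a state *informative* if its rows in $T_0$ and $T_1$ differ. Let $\pi_0,\pi_1$ be the stationary laws. The *level* of a state is $r(v)=\log(\pi_1(v)/\pi_0(v))$, and the *spread* is $\Delta=\max r-\min r$.

**Theorem 1.** Suppose (3) holds, at most $\nu$ states are informative, and a set $F$ of states meets every directed cycle of the transition graph, including its loops. Then
$$\Delta\le\nu(A+B)\tag{4}$$
and
$$\Delta\le\nu M+(|F|+1)(M+2\mu).\tag{5}$$

The proof is in Appendix A. Inequality (4) follows from the argument of Hellman and Cover, and (5) is the new part.

A state can earn $A$ when the chain passes through it toward higher levels, and $B$ when the chain passes through it toward lower levels. In a region without cycles, an upward and a downward passage visit their common states in the same order. Exchanging the two passages between these states cancels the double gain.

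Applied directly to the windows, (5) gives about $2^KM$. The next lemma saves another factor of two. The windows $0z$ and $1z$ have the same two successors, and we show that one informative state can do the work of both.

A *flow* is a vector $I=(I_0,I_1)\in[0,\infty)^2$, recording a mass under each hypothesis. Write $I_\pm=(Q_0(\pm)I_0,\,Q_1(\pm)I_1)$, so that $I=I_++I_-$.

**Lemma 3.** Let $I,J$ be flows with positive entries, and let $G$ be a linear combination of $I_+,I_-,J_+,J_-$ with coefficients in $[0,1]$. Then
$$G=a'I+b'J+\theta_+Y_++\theta_-Y_-,\qquad Y=aI+bJ,\tag{6}$$
for some $a,a',b,b',\theta_+,\theta_-\in[0,1]$ with $a+a'\le1$ and $b+b'\le1$.

The proof is in Appendix B.

**Theorem 2.** Under Assumption 1, for every $K\ge1$ and $\alpha\in(0,1)$,
$$E(K,\alpha)\le\overline E_K:=\min\big\{2^{K-1}(A+B),\ \ 2^{K-1}M+(Z_K+2)(M+2\mu)\big\}.$$

*Proof.* Fix a rule. By Lemma 1 we may assume that the observations have laws $Q_0,Q_1$, since the channel can be absorbed into $\phi$.

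*Step 1: an irreducible chain.* Fix $\kappa,\delta\in(0,1)$. Call the output of $\phi$ the *tentative* decision, and replace it by a fair bit with probability $\kappa$. Let $\lambda^\kappa_{h,k}$ be the law of $W_k$ under $H_h$ for this perturbed rule.

Now modify each step: with probability $\delta$, the window is redrawn from the law of $W_0$ instead of being updated. The resulting chain is irreducible, with stationary law
$$\pi_h=\delta\sum_{k\ge0}(1-\delta)^k\lambda^\kappa_{h,k}.\tag{7}$$
Write $\pi(w)=(\pi_0(w),\pi_1(w))$.

*Step 2: halving the number of informative states.* For $z\in\{0,1\}^{K-1}$, put $I=(1-\delta)\pi(0z)$ and $J=(1-\delta)\pi(1z)$. The flow from these two windows that receives tentative decision 1 is
$$G=\phi(0z,+)I_++\phi(0z,-)I_-+\phi(1z,+)J_++\phi(1z,-)J_-.$$
Represent $G$ as in (6), separately for each $z$.

We build a new chain. Its states are the windows, a restart state, and one state $o_z$ for each $z$ with $Y\ne0$. Its transitions are as follows.

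- Each window moves to the restart state with probability $\delta$. The restart state moves to a window drawn from the law of $W_0$.
- If it does not restart, $0z$ moves to $o_z$ with probability $a$, takes tentative decision 1 with probability $a'$, and takes tentative decision 0 otherwise. The window $1z$ does the same with $b,b'$.
- The state $o_z$ reads an observation $\pm$. It takes tentative decision 1 with probability $\theta_\pm$, and tentative decision 0 otherwise.
- A tentative decision is replaced by a fair bit with probability $\kappa$. If the result is $u$, the chain moves to $zu$.

By (6), the flow into each window is unchanged. Hence, under $H_h$, the measure with mass $\pi_h(w)$ at $w$, mass $Y_h$ at $o_z$ and mass $\delta$ at the restart state is invariant. Normalizing these measures adds one constant to all levels and does not affect the spread.

The new chain is irreducible, because each window can reach both of its successors. It satisfies (3), and only the states $o_z$ can be informative, so $\nu\le2^{K-1}$. A cycle that avoids the restart state traces a closed walk in the de Bruijn graph. By Lemma 2, some $Z_K+1$ states therefore meet every cycle. Theorem 1 gives
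$$\pi_1(w)\pi_0(w')\le e^{\overline E_K}\pi_0(w)\pi_1(w')\quad\text{for all windows }w,w'.$$

*Step 3: removing the perturbations.* Sum over $w$ ending in 1 and $w'$ ending in 0, and let $\kappa\to0$ in (7). This gives
$$p_\delta(1-q_\delta)\le e^{\overline E_K}q_\delta(1-p_\delta),\tag{8}$$
where
$$p_\delta=\delta\sum_{k\ge0}(1-\delta)^kP_D(k),\qquad q_\delta=\delta\sum_{k\ge0}(1-\delta)^kP_F(k)$$
refer to the original rule. If that rule is admissible, then $q_\delta\le\alpha+\delta$. Also $\liminf_{\delta\to0}p_\delta\ge\liminf_kP_D(k)$. Letting $\delta\to0$ in (8) proves the theorem. ∎

## V. Low-complexity Detection with a Decision History

### A. Algorithm Development and Analysis

Call $0^K$ and $1^K$ the *homes*. The FC will spend almost all of its time at a home. Occasionally it leaves $0^K$ and tries to run through the prefer-zero list, and it may write each required 1 only after observing $x_+$. Rare exits from the end states are a device of [2], [11], and long runs of one symbol are used as tests in [3], [8].

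Fix $\epsilon,\eta_+,\eta_-\in(0,1)$. The *de Bruijn rule* starts at $W_0=0^K$ and uses
$$\phi(w,x)=\begin{cases}\eta_+\mathbf 1\{x=x_+\},& w=0^K,\\ 1-\eta_-\mathbf 1\{x=x_-\},& w=1^K,\\ \epsilon\,\sigma(w)\,\mathbf 1\{x=x_+\},&\text{otherwise.}\end{cases}\tag{9}$$
Its *mirror image* replaces the last line by $1-\epsilon\,\sigma(\bar w)\mathbf 1\{x=x_-\}$, where $\bar w$ is the bitwise complement of $w$.

**Example 1.** For $K=3$, the list is $111,110,100,000,001,010,101,011$. The bit $\sigma$ equals 1 at $000,010,101,011$. Passing from $000$ to $111$ therefore takes four successes. A failure at $011$ leads through $110$ and $100$ to $000$. A failure at $101$ leads back to $010$.

To control the false alarm probability at every stage, we compare the FC with a two-state chain.

**Lemma 4.** Fix a hypothesis and a rule with $W_0=0^K$. Suppose that from every reachable window a home is reached almost surely. Let $U$ be the probability, starting from $0^K$, that the first home visited at a positive time is $1^K$. Define $D$ likewise with the homes exchanged, and assume $0<U+D\le1$. Let $\xi$ be the sum, over the two starting homes, of the mean number of stages spent away from the homes before the next visit to one. Then, for every $k$,
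$$\left|\Pr(u_k=1)-\frac{U}{U+D}\Big(1-(1-U-D)^k\Big)\right|\le2\xi.$$

The proof is in Appendix C.

**Theorem 3.** Under Assumption 1, for every $K\ge1$ and $\alpha\in(0,1)$,
$$E(K,\alpha)\ge\underline E_K:=2^{K-1}M+\mu.$$
This value is approached by admissible rules of the form (9) if $A\ge B$, and by their mirror images if $B\ge A$.

*Proof.* Consider (9), and put $N=2^{K-1}$. Closing the prefer-zero list into a cycle gives a permutation of the windows. Exactly $N$ windows end in 1, so exactly $N$ windows have $\sigma=1$. Call these *checkpoints*, and label them $v_0,\dots,v_{N-1}$ in list order. The list begins $1^K,1^{K-1}0,\dots,0^K$, so $v_0=0^K$. Put $v_N=1^K$.

Suppose the FC is at $v_j=bz$, where $1\le j\le N-1$. Under $H_h$ it decides 1 with probability $\theta_h=\epsilon P_h(x_+)$, and then follows the list to $v_{j+1}$.

Otherwise it moves to $z0$. Since $\sigma(v_j)=1$, this window is listed no later than $v_j$. The FC then appends zeros along the list until it meets a checkpoint $v_i$, and $i\le j$. Appending only zeros cannot reproduce a nonzero window, so $i\le j-1$.

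Let $g_h$ be the probability of reaching $v_N$ before $v_0$, starting from $v_1$. We claim that
$$\theta_h^{N-1}\le g_h\le\rho_h^{N-1},\qquad\rho_h:=\frac{\theta_h}{1-\theta_h}.\tag{10}$$
The lower bound is the probability of the direct passage. The upper bound is trivial if $\rho_h\ge1$. If $\rho_h<1$, then $\rho_h^{N-j}$ increases with $j$, and
$$\theta_h\rho_h^{N-j-1}+(1-\theta_h)\rho_h^{N-j+1}=\rho_h^{N-j}.$$
So $\rho_h^{N-j}$ is a supermartingale along the checkpoints until a home is reached. Optional stopping proves (10).

After leaving $1^K$, the FC writes zeros until it reaches $0^K$. The quantities of Lemma 4 under $H_h$ are therefore
$$U_h=\eta_+P_h(x_+)g_h,\qquad D_h=\eta_-P_h(x_-).$$
By (10),
$$\frac{U_1D_0}{U_0D_1}\ge e^{NA+B}(1-\epsilon)^{N-1}.\tag{11}$$

Fix $\alpha'\in(0,\alpha)$, and choose the ratio $\eta_+/\eta_-$ so that $U_0/(U_0+D_0)=\alpha'$. Let $\eta_\pm\to0$ with this ratio fixed. The ratios $U_h/D_h$ do not change, while $\xi\to0$ under both hypotheses. By Lemma 4, the rule eventually satisfies $P_F(k)\le\alpha$ for all $k$, and $\liminf_kP_D(k)$ tends to $U_1/(U_1+D_1)$.

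Letting $\alpha'\to\alpha$ and $\epsilon\to0$ in (11) gives $E(K,\alpha)\ge NA+B$. For the mirror image, the same computation applies to the passage from $1^K$ to $0^K$ and gives $NB+A$. The larger of these two values is $NM+\mu$. ∎

Theorems 2 and 3 give the main result.

**Corollary 1.** Under Assumption 1, $E(1,\alpha)=A+B$. Moreover, uniformly in $P_0$, $P_1$ and $\alpha$,
$$1\le\frac{E(K,\alpha)}{2^{K-1}\max(A,B)}\le1+\frac6K+O(2^{-K/2}).\tag{12}$$
For fixed $P_0$, $P_1$ and $\alpha$, the least limiting miss probability is
$$1-p^*=\exp\big\{-2^{K-1}M(1+O(1/K))\big\}.$$
With equal priors and no false alarm constraint, the infimum over rules of $\limsup_k\frac12\big(P_F(k)+1-P_D(k)\big)$ is $\exp\{-2^{K-2}M(1+O(1/K))\}$.

*Proof.* The N-P statements follow from the two theorems and $Z_K\le2^K/K+2^{K/2}$.

For the Bayesian statement, note that (8) holds for every rule. Put $s=(q_\delta+1-p_\delta)/2$. Then (8) gives
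$$1-2s\le(e^{\overline E_K}-1)\,q_\delta(1-p_\delta)\le(e^{\overline E_K}-1)s^2,$$
so $s\ge1/(1+e^{\overline E_K/2})$. Let $\delta\to0$. For the other direction, apply Theorem 3 with $\alpha=1/(1+e^{\underline E_K/2})$. ∎

**Remark 1.** Theorems 2 and 3 extend to arbitrary signals whose likelihood ratio has essential supremum $e^A<\infty$ and essential infimum $e^{-B}>0$. The channel of Lemma 1 is unchanged. In (9), replace $x_\pm$ by events on which the likelihood ratio is nearly extreme, and take a limit.

### B. Comparison with Unrestricted Memory: Size, Complexity and Convergence Rate

An unrestricted memory of $b$ bits has optimal log odds ratio $(2^b-1)(A+B)$ [2]. By (12), a history of $K$ decisions is equivalent to
$$K-1-\log_2(1+\mu/M)+o(1)$$
unrestricted bits. The loss is asymptotically between one and two bits, and it is two bits when $A=B$.

For the binary sensors of [1], one stage of (9) consists of a unanimity check, one evaluation of $\sigma$ and one biased coin toss. By Lemma 2, the deterministic part takes $O(n+K)$ operations. No table indexed by the windows is needed.

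The rule (9) is slow. For $\epsilon<1/2$, inequality (10) shows that its time constant $1/(U_1+D_1)$ is at least doubly exponential in $K$. A doubly exponentially small error does not, however, require such a delay.

**Theorem 4.** Under Assumption 1, there are constants $c,C>0$, depending only on $P_0,P_1,\alpha$, with the following property. For every sufficiently large $K$, there are an integer $L\ge2^{K-2\sqrt K-3}$ and an admissible rule such that
$$1-P_D(k)\le e^{-cL}\qquad\text{for all }k\ge CKL.$$

The proof is in Appendix D. It adapts the rotating necklaces of [12] and uses an explicit Gray code, so no conjecture is needed.

Any level-$\alpha$ test based on $k$ stages, whatever its memory, has miss probability at least $(1-\alpha)e^{-kB}$. The delay in Theorem 4 is thus within a factor $O(K)$ of the least possible delay for miss probability $e^{-cL}$.

## VI. Numerical Illustration

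One simulation in [1] uses four sensors with $p_i=0.61$ and $q_i=\alpha=0.39$. Then $A=B\approx1.789$. Theorem 3 gives the following bounds, rounded upward. The entry for $K=1$ is the performance of the rule of [1].

| $K$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bound on $1-p^*$ | $4.2\times10^{-2}$ | $7.3\times10^{-3}$ | $2.1\times10^{-4}$ | $1.6\times10^{-7}$ | $9.7\times10^{-14}$ |

These are limiting values and do not describe a short run.

## VII. Conclusion and Discussion

For stationary randomized fusion under Assumption 1, the last $K$ decisions support a log odds ratio of $2^{K-1}\max(A,B)$ to first order, and no more. The gap from the Hellman–Cover bound has two causes. Windows come in pairs with the same successors, which halves the number of useful states. A vanishing fraction of the windows meets all cycles, which lowers the value of a useful state from $A+B$ to $\max(A,B)$.

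We have not determined $E(K,\alpha)$ exactly for $K\ge2$. We also do not know whether the optimal first-order exponent can be reached without a doubly exponential delay. Time-varying rules with an unrestricted multi-bit memory, which [1] also proposes to study, are outside the scope of these results.

## Appendix A: Proof of Theorem 1

*Part I: inequality (4).* Let $\min r\le t<\max r$, and suppose that no informative state has its level in $(t-A,\,t+B]$.

By (3), every edge leaving $\{r\le t\}$ satisfies
$$\pi_1(v)T_1(v,v')\le e^t\pi_0(v)T_0(v,v'),$$
and every edge leaving $\{r>t\}$ satisfies the strict reverse inequality. Under each hypothesis, the total flows in the two directions across this cut are equal and positive. This is a contradiction.

Hence the intervals $[r(v)-B,\ r(v)+A)$ of the informative states cover $[\min r,\max r)$. This proves (4).

*Part II: one band of levels.* Mark the levels of the states in $F$, together with $\min r$ and $\max r$. Let $s<t$ be consecutive marked values, and put $S=\{v:s<r(v)<t\}$. The set $S$ is disjoint from $F$, so it contains no cycle. Let $\nu_S$ be its number of informative states. We prove that
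$$t-s\le\nu_SM+M+2\mu.\tag{13}$$
There are at most $|F|+1$ bands, and they are disjoint. Summing (13) therefore gives (5).

An *upcrossing* is a walk from $\{r\le s\}$ to $\{r\ge t\}$ whose interior states, if any, lie in $S$. A *downcrossing* is such a walk in the opposite direction. For a walk $\gamma$, let $T_h(\gamma)$ be the product of its transition probabilities, and let $\gamma_0$ be its first state. Define
$$\mathcal U_h=\sum_{\gamma\text{ up}}\pi_0(\gamma_0)T_h(\gamma),\qquad\mathcal D_h=\sum_{\gamma\text{ down}}\pi_0(\gamma_0)T_h(\gamma).$$
The initial weight is $\pi_0$ for both values of $h$.

Upcrossings and downcrossings alternate along any trajectory. In a stationary irreducible chain they therefore start at the same positive rate. Under $H_0$ this says $\mathcal U_0=\mathcal D_0$. Under $H_1$, the upcrossing rate is at most $e^s\mathcal U_1$, and the downcrossing rate is at least $e^t\mathcal D_1$. Thus
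$$e^{t-s}\le\frac{\mathcal U_1}{\mathcal D_1}=\frac{\mathcal U_1\mathcal D_0}{\mathcal U_0\mathcal D_1}.\tag{14}$$

*Part III: exchanging subpaths.* We bound (14) with an involution, in the spirit of the path-switching arguments of [19], [20]. Take an upcrossing $\gamma$ and a downcrossing $\gamma'$. Since $S$ has no cycle, neither walk repeats a state of $S$, and their common states in $S$ occur in the same order on both.

If they have no common state in $S$, leave the pair unchanged. Otherwise cut both walks at their first and last common states in $S$:
$$\gamma=\gamma_1\gamma_2\gamma_3,\qquad\gamma'=\gamma_1'\gamma_2'\gamma_3'.$$
The middle pieces have no steps if there is just one common state. Define
$$\tilde\gamma=\gamma_1\gamma_2'\gamma_3,\qquad\tilde\gamma'=\gamma_1'\gamma_2\gamma_3'.$$
These are again an upcrossing and a downcrossing. They have the same initial states and the same common states in $S$ as before. The map is therefore an involution that preserves the initial weights.

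The middle pieces cancel in the ratio
$$\frac{T_1(\gamma)T_0(\gamma')}{T_0(\tilde\gamma)T_1(\tilde\gamma')}=\frac{T_1(\gamma_1)T_1(\gamma_3)}{T_0(\gamma_1)T_0(\gamma_3)}\cdot\frac{T_0(\gamma_1')T_0(\gamma_3')}{T_1(\gamma_1')T_1(\gamma_3')}.$$
We bound the logarithm of the right side step by step, using (3).

- The two initial steps contribute at most $A+B=M+\mu$.
- Steps from states that are not informative contribute zero.
- Each state of $S$ other than the last common state starts at most one of the remaining steps. If informative, it contributes at most $M$.
- The last common state starts one step in each walk. If informative, it contributes at most $A+B=M+\mu$.

The total is at most $\nu_SM+M+2\mu$. The same bound holds for pairs with no common state in $S$, since each state of $S$ then starts at most one step.

Multiplying by the initial weights and summing over all pairs gives
$$\mathcal U_1\mathcal D_0\le e^{\nu_SM+M+2\mu}\,\mathcal U_0\mathcal D_1.$$
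Together with (14), this proves (13). ∎

## Appendix B: Proof of Lemma 3

Let $\mathcal R$ be the set of flows of the form (6). It is closed under $G\mapsto cG$ for $c\in[0,1]$: scale $a',b',\theta_\pm$ by $c$. It is also closed under $G\mapsto I+J-G$: replace $a',b',\theta_\pm$ by $1-a-a'$, $1-b-b'$ and $1-\theta_\pm$.

The combinations of $I_\pm,J_\pm$ with coefficients in $[0,1]$ form a convex polygon that contains $0$. Its upper boundary is traced by adding the four vectors in order of decreasing slope. Its lower boundary is the image of the upper one under $G\mapsto I+J-G$. Every point of the polygon is a boundary point multiplied by some $c\in[0,1]$. So it suffices to treat the upper boundary.

The vector $I_+$ is steeper than $I_-$, and $J_+$ is steeper than $J_-$. A point of the upper boundary thus has the form
$$G=c_+I_++c_-I_-+d_+J_++d_-J_-,\qquad c_+\ge c_-,\quad d_+\ge d_-.$$
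Then $G=c_-I+d_-J+Y_+$, where $Y=(c_+-c_-)I+(d_+-d_-)J$. This is of the form (6). ∎

## Appendix C: Proof of Lemma 4

Put $x_k=\Pr(W_k=1^K)$ and $y_k=\Pr(W_k=0^K)$. Decomposing according to the last visit to a home gives $1-x_k-y_k\le\xi$.

Let $f(w)$ be the probability of reaching $1^K$ before $0^K$ from $w$, with $f(0^K)=0$ and $f(1^K)=1$. Put $z_k=\mathbb Ef(W_k)$. The function $f$ is harmonic away from the homes, so
$$z_{k+1}-z_k=Uy_k-Dx_k.$$
Both $z_k-x_k$ and $1-z_k-y_k$ lie in $[0,\xi]$.

Let $\bar z_k=\frac U{U+D}(1-(1-U-D)^k)$. It satisfies $\bar z_{k+1}-\bar z_k=U(1-\bar z_k)-D\bar z_k$, and $\bar z_0=z_0=0$. Subtracting the two recursions gives
$$|z_{k+1}-\bar z_{k+1}|\le(1-U-D)|z_k-\bar z_k|+(U+D)\xi.$$
By induction, $|z_k-\bar z_k|\le\xi$. Finally, $\Pr(u_k=1)$ and $z_k$ both lie in $[x_k,x_k+\xi]$, so they differ by at most $\xi$. ∎

## Appendix D: Proof of Theorem 4

*Part I: a ladder of cyclic words.* Put $s=\lceil\sqrt K\rceil$, and divide the positions $1,\dots,K$ into three groups.

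- The *marker* positions are $1,\dots,s$.
- The *frame* positions are $s+1,2s+1,\dots$, together with $K$.
- The remaining $d\ge K-2\sqrt K-2$ positions hold *data*.

Starting from $w_0=0^K$, change one bit at a time in three phases. First set the frame bits to 1 from left to right. Next follow the reflected Gray code on the data bits from $0^d$ until $1^d$ appears, which takes at least $2^{d-1}$ steps. Finally set the marker bits to 1 from left to right. This produces words $w_0,\dots,w_L=1^K$, with $L\ge2^{K-2\sqrt K-3}$.

For $0<j<L$, the word $w_j$ has a unique longest cyclic run of zeros, so its $K$ rotations are distinct. No two of the words are rotations of each other. Those with an incomplete frame or a nonzero marker are identified by their weight, and the others are identified after aligning the marker.

*Part II: the rule.* Start at $0^K$. Suppose the window is a rotation of $w_j$, with $0<j<L$. It determines the *rung* $j$ and the position $i$ in $w_j$ of its oldest bit. By default the FC repeats that bit, which keeps it on rung $j$. It outputs the opposite bit in two cases.

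- If $w_j$ and $w_{j+1}$ differ at $i$, and the observation is $x_+$, it does so with probability $\lambda_+$. It then moves up one rung.
- If $w_j$ and $w_{j-1}$ differ at $i$, and the observation is $x_-$, it does so with probability $\lambda_-$. It then moves down one rung.

The two cases concern different positions, since $w_{j-1}\ne w_{j+1}$. The FC leaves $0^K$ with probability $\eta$ and leaves $1^K$ with probability $\zeta$, whatever it observes. These exits lead to rungs $1$ and $L-1$. No other windows are reachable.

Put $a_h=\lambda_+P_h(x_+)$ and $b_h=\lambda_-P_h(x_-)$. Choose $\lambda_+/\lambda_-$ so that $a_0/b_0=e^{-(A+B)/2}$. Then $a_1/b_1=e^{(A+B)/2}$.

On an interior rung, opportunities to move up and down alternate. The odds that the next move is upward are therefore $a_h/((1-a_h)b_h)$ or $a_h(1-b_h)/b_h$, depending on which comes first. Put $\rho=e^{(A+B)/4}>1$. Fix $\lambda_\pm$ small enough, independently of $K$, that these odds are at most $1/\rho$ under $H_0$ and at least $\rho$ under $H_1$. Finally set $\eta=c_1/K$, for a small constant $c_1$, and $\zeta=\rho^{-L/2}$.

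*Part III: false alarms.* Under $H_0$, the rung has a negative drift per move, bounded away from zero. Each move from an interior rung takes $O(K)$ stages on average. An excursion from $0^K$ therefore has mean length $O(K)$, and an excursion from $1^K$ has mean length $O(KL)$. Thus
$$\xi=O(\eta K+\zeta KL)\le\alpha/4$$
for small $c_1$ and large $K$.

Until a home is reached, $\rho^j$ is a supermartingale along the moves. Hence $U\le\rho^{1-L}$ and $D\ge\zeta(1-1/\rho)$. For large $K$, Lemma 4 gives $P_F(k)\le U/D+\alpha/2\le\alpha$ for all $k$.

*Part IV: misses.* Under $H_1$, start at any reachable window. Until $1^K$ is reached, each move is upward with conditional probability at least $\rho/(1+\rho)>1/2$. Each block of $K$ stages contains a move with conditional probability bounded below by a positive constant.

By Azuma's inequality, there is a constant $C_1$ such that $C_1L$ moves suffice to reach $1^K$, except with probability $e^{-L}$. By the same inequality, there is an integer constant $C$ such that $CL$ blocks suffice for these moves, except with probability $e^{-L}$.

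Put $k_0=CKL$, and let $k\ge k_0$. A miss at stage $k$ requires that the FC either did not visit $1^K$ during stages $k-k_0,\dots,k$, or left $1^K$ during them. Therefore
$$1-P_D(k)\le2e^{-L}+k_0\zeta\le e^{-cL}$$
for a suitable $c>0$ and all large $K$. ∎
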